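\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myRem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\refold}{refold}

\begin{document}
\title{A Short Proof of the Guarantees of Augmented Trace Norm Models in Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Shi, Han, Zheng, Deng and Li that minimizing $\|\cX\|_*+\frac{1}{2\alpha}\|\cX\|_F^2$ recovers a low-rank tensor $\cX^0$ exactly when the restricted isometry constants of the modes are below $0.4404$ and $\alpha\geq10\max_n\|X^0_{(n)}\|_2$. The proof applies the isometry hypothesis to one set of at most $2r_n$ singular directions in mode $n$. It needs no decomposition of the tail of a null vector and no perturbation theorem for singular values. It also allows $0.4404$ to be raised to $0.6726$, or $10$ to be lowered to $1$. The null space and spherical section guarantees follow from the same estimate of the objective.
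\end{abstract}

\section{Introduction}

In low-rank tensor recovery one observes $b=\fF(\cX^0)$, where $\fF:\R^{I_1\times\cdots\times I_N}\to\R^m$ is linear and the unfoldings $X^0_{(1)},\dots,X^0_{(N)}$ of the unknown tensor have small rank. A standard convex model for this task~\cite{liu,gandy} is
\begin{equation}\label{eq:plain}
\min_{\cX}\{\|\cX\|_*:\fF(\cX)=b\},\qquad \|\cX\|_*:=\frac1N\sum_{n=1}^N\|X_{(n)}\|_*.
\end{equation}
Building on the work of Lai and Yin~\cite{laiyin} for vectors and matrices, Shi et al.~\cite{shi} analyzed the augmented model
\begin{equation}\label{eq:aug}
\min_{\cX}\{f_\alpha(\cX):\fF(\cX)=b\},\qquad f_\alpha(\cX):=\|\cX\|_*+\frac1{2\alpha}\|\cX\|_F^2.
\end{equation}
Their main result~\cite[Theorem 9]{shi} assumes the restricted isometry principle (RIP). It states that a tensor $\cX^0$ of rank at most $(r_1,\dots,r_N)$ is the unique solution of~(\ref{eq:aug}) if
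\begin{equation}\label{eq:source}
\delta_{(I_1,\dots,2r_n,\dots,I_N)}<0.4404\quad(n=1,\dots,N)
\qquad\text{and}\qquad
\alpha\geq10\max_n\|X^0_{(n)}\|_2.
\end{equation}
The companion result~\cite[Theorem 8]{shi} treats~(\ref{eq:plain}) with the constant $0.4931$. We prove both by one argument, starting from the singular value decomposition (SVD) of a matrix.

\section{Notations}

Tensors are written as $\cX$, matrices as $X$ and vectors as $x$, and all are real. The mode-$n$ unfolding $X_{(n)}$ is the matrix with $I_n$ rows whose columns are the mode-$n$ fibers of $\cX$~\cite{kolda}. Unfolding only rearranges entries, so it preserves the entrywise inner product $\ip{\cdot}{\cdot}$ and the Frobenius norm $\|\cdot\|_F$. Its inverse is written $\refold_n$.

A matrix $H$ has singular values $\sigma_1(H)\geq\sigma_2(H)\geq\cdots$, spectral norm $\|H\|_2=\sigma_1(H)$ and trace norm $\|H\|_*=\sum_j\sigma_j(H)$. For an integer $r\geq1$ we split the trace norm into a head and a tail,
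\[
a_r(H):=\sum_{j\leq r}\sigma_j(H),\qquad t_r(H):=\sum_{j>r}\sigma_j(H).
\]
Expanding $Y$ in its SVD gives the familiar bound
\begin{equation}\label{eq:dual}
\ip{Z}{Y}\leq\|Z\|_2\|Y\|_*.
\end{equation}

Throughout, $\cX^0$ is fixed, $b=\fF(\cX^0)$, and $\rank(X^0_{(n)})\leq r_n$ for all $n$. We take $r_n\geq1$, since otherwise $\cX^0=0$ and recovery is trivial. We allow $\alpha\in(0,\infty]$, so that~(\ref{eq:plain}) is the case $\alpha=\infty$ of~(\ref{eq:aug}), and we put
\[
c_n:=1+\frac{\|X^0_{(n)}\|_2}{\alpha}\geq1.
\]

\section{Motivations and contributions}

A recovery proof has two steps. The first shows that it suffices for the tail of each null vector to outweigh its head. The second derives this from the RIP.

In~\cite{shi}, as in the matrix theory of Oymak et al.~\cite{oymak}, the first step rests on Mirsky's perturbation inequality for singular values~\cite{mirsky}. We obtain the case that is needed from at most $r$ Householder reflections~\cite{householder}.

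Most of the work lies in the second step. The short classical arguments, which assume $\delta_{2r}<1/3$~\cite[Chapter 6]{fr} or $\delta_{2r}<\sqrt2-1$~\cite{candes}, do not reach~(\ref{eq:source}). The arguments we know of that do reach it decompose the tail in one of two ways.
\begin{itemize}
\item \emph{Into consecutive blocks.} Shi et al.\ follow Mo and Li~\cite{moli}. They cut the higher-order SVD into blocks, estimate both the sum of the block norms and the sum of their squares, and maximize a quadratic in an auxiliary parameter. Andersson and Str\"omberg~\cite{as} (see also~\cite[Theorem 6.13]{fr}) reach $\delta_{2r}<4/\sqrt{41}$. They couple the diagonal and cross terms through a parameter and use a refined comparison of the $\ell_1$ and $\ell_2$ norms on each block.
\item \emph{Into a convex combination of sparse vectors.} Cai and Zhang~\cite{cz13} bound the cross term between the head and the whole tail through the $\ell_1$ and $\ell_\infty$ norms of the tail, and treat the diagonal term separately. In~\cite{cz14} they obtain the sharp condition $\delta_{2r}<1/\sqrt2$ from an inductive sparse representation of a polytope and a quadratic identity with tuned coefficients. The recent analysis of R.~Y.~Zhang~\cite{ryz} also uses the convex decomposition.
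\end{itemize}

Our proof is closest to~\cite{cz13,cz14}, from which it takes the idea of controlling the tail by those two norms. The simplification is that the tail enters through only one linear functional. We can therefore replace it by a single sparse vector, found by sorting the coefficients of that functional. One spectral norm bound then covers the diagonal and cross terms together, and nothing remains to be summed, averaged or optimized. The whole estimate is line~(\ref{eq:key}) below.

Two other devices are borrowed: the restriction of $\fF$ to the singular directions of a null vector~\cite{oymak}, and the reading of the RIP as a bound on submatrices of $I-A^\top A$~\cite[Chapter 6]{fr}. The ratio $\delta/\sqrt{1-\delta^2}$ of head to tail that results is already known from the method of~\cite{cz14}; see~\cite{rv,ryz}, and~\cite{ww} for thresholds of the same form in weighted $\ell_1$ recovery. The better constants could thus be deduced from earlier work. Our contribution is the proof.

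\section{Tensor recovery guarantees}

The proof of the main result consists of Lemmas~\ref{lem:select} and~\ref{lem:matrix} and Theorems~\ref{thm:nsp} and~\ref{thm:rip}. Corollary~\ref{cor:main} inserts the constants. The remarks and the last subsection are not needed for it.

\subsection{Null space property}

We begin with two lemmas. The first is the standard greedy bound for the fractional knapsack problem. It is the dual counterpart of the polytope lemma of~\cite{cz14}.

\begin{lem}\label{lem:select}
(Selection). Let $g,w\in\R^d$ with $\|w\|_\infty\leq\tau$ and $\|w\|_1\leq r\tau$. Let $J$ index the $r$ entries of $g$ of largest absolute value, or all entries if $d\leq r$. Then $\ip{g}{w}\leq\tau\sum_{j\in J}|g_j|$.
\end{lem}

\begin{IEEEproof}
This is clear if $d\leq r$. Otherwise let $\gamma=\min_{j\in J}|g_j|$. Since $|g_j|\leq\gamma$ outside $J$,
\[
\ip{g}{w}\leq\sum_{j\in J}(|g_j|-\gamma)|w_j|+\gamma\|w\|_1
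\leq\tau\sum_{j\in J}(|g_j|-\gamma)+\gamma r\tau=\tau\sum_{j\in J}|g_j|.
\]
\end{IEEEproof}

The next two inequalities are special cases of theorems of von Neumann and Mirsky, respectively. We prove them directly.

\begin{lem}\label{lem:matrix}
(Low-rank perturbation). If $X$ and $H$ are $d_1\times d_2$ matrices and $\rank(X)\leq r$, then
\begin{equation}\label{eq:trace}
|\ip{X}{H}|\leq\|X\|_2\,a_r(H)
\end{equation}
and
\begin{equation}\label{eq:growth}
\|X+H\|_*\geq\|X\|_*+t_r(H)-a_r(H).
\end{equation}
\end{lem}

\begin{IEEEproof}
By transposing, assume $d_1\geq d_2$, and take an SVD $H=\sum_{j=1}^{d_2}\sigma_ju_jv_j^\top$. The numbers $w_j=u_j^\top Xv_j$ satisfy $|w_j|\leq\|X\|_2$ and, by~(\ref{eq:dual}),
\[
\|w\|_1=\Big\langle\sum_j\sign(w_j)u_jv_j^\top,X\Big\rangle\leq\|X\|_*\leq r\|X\|_2.
\]
Since $\ip{X}{H}=\sum_j\sigma_jw_j$, Lemma~\ref{lem:select} applied to $\pm w$ gives~(\ref{eq:trace}).

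The matrix $W=\sum_ju_jv_j^\top$ has orthonormal columns, and $\ip{W}{H}=\|H\|_*$. Take an SVD $X=\sum_{k=1}^s\lambda_kp_kq_k^\top$ with $s\leq r$. Start from $Z=W$. For $k=1,\dots,s$, multiply $Z$ on the left by the hyperplane reflection that exchanges the unit vectors $Zq_k$ and $p_k$, doing nothing if they coincide. Both vectors are orthogonal to the vectors $Zq_i=p_i$, $i<k$, that have already been matched, so the reflection leaves those fixed.

At the end $\|Z\|_2=1$ and $Zq_k=p_k$ for all $k$, so $\ip{Z}{X}=\|X\|_*$. Each step changes $Z$ by a matrix of rank at most one. Hence $\rank(Z-W)\leq r$, and clearly $\|Z-W\|_2\leq2$. By~(\ref{eq:dual}), and by~(\ref{eq:trace}) applied to $Z-W$,
\[
\|X+H\|_*\geq\ip{Z}{X+H}=\|X\|_*+\|H\|_*+\ip{Z-W}{H}\geq\|X\|_*+\|H\|_*-2a_r(H).
\]
This is~(\ref{eq:growth}).
\end{IEEEproof}

The null space property (NSP) conditions of~\cite[Theorems 5 and 6]{shi} now follow together.

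\begin{thm}\label{thm:nsp}
(NSP condition for~(\ref{eq:plain}) and~(\ref{eq:aug})). Put
\[
D(\cH):=\frac1N\sum_{n=1}^N\big[t_{r_n}(H_{(n)})-c_n\,a_{r_n}(H_{(n)})\big].
\]
If $D(\cH)>0$ for every nonzero $\cH\in\Null(\fF)$, then $\cX^0$ is the unique solution of~(\ref{eq:aug}). When $\alpha<\infty$, the condition $D(\cH)\geq0$ is enough.
\end{thm}

\begin{IEEEproof}
The other feasible points are $\cX^0+\cH$ with $0\neq\cH\in\Null(\fF)$. Expanding the square and applying Lemma~\ref{lem:matrix} in each mode gives
\begin{align*}
f_\alpha(\cX^0+\cH)-f_\alpha(\cX^0)
&=\frac1N\sum_{n=1}^N\Big[\|X^0_{(n)}+H_{(n)}\|_*-\|X^0_{(n)}\|_*+\frac1\alpha\ip{X^0_{(n)}}{H_{(n)}}\Big]+\frac{\|\cH\|_F^2}{2\alpha}\\
&\geq D(\cH)+\frac{\|\cH\|_F^2}{2\alpha}>0.
\end{align*}
\end{IEEEproof}

\subsection{Tensor restricted isometry principle}

\begin{mydef}
(Tensor RIP~\cite{shi}). The constant $\delta_{(k_1,\dots,k_N)}$ is the least $\delta$ such that
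\[
\big|\,\|\fF(\cX)\|_2^2-\|\cX\|_F^2\,\big|\leq\delta\|\cX\|_F^2
\]
whenever $\rank(X_{(i)})\leq k_i$ for all $i$. We abbreviate $\delta^{(n)}:=\delta_{(I_1,\dots,2r_n,\dots,I_N)}$.
\end{mydef}

The bounds $\rank(X_{(i)})\leq I_i$ always hold, so $\delta^{(n)}$ applies to every tensor with $\rank(X_{(n)})\leq2r_n$.

\begin{thm}\label{thm:rip}
(RIP condition for exact recovery by~(\ref{eq:plain}) and~(\ref{eq:aug})). Let $\alpha\in(0,\infty]$. If
\begin{equation}\label{eq:cond}
\delta^{(n)}\sqrt{1+c_n^2}<1\qquad(n=1,\dots,N),
\end{equation}
then $\cX^0$ is the unique solution of~(\ref{eq:aug}).
\end{thm}

\begin{IEEEproof}
Fix a nonzero $\cH\in\Null(\fF)$ and a mode $n$, and write $r,c,\delta$ for $r_n,c_n,\delta^{(n)}$. Take a thin SVD $H_{(n)}=U\diag(h)V^\top$ with $h$ nonincreasing. Let $h_0\neq0$ be the vector obtained from $h$ by setting the entries after position $r$ to zero. By Theorem~\ref{thm:nsp} it suffices to prove that $\|h-h_0\|_1>c\|h_0\|_1$.

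Define matrices $A$ and $E$ by
\[
Ax=\fF\big(\refold_n(U\diag(x)V^\top)\big),\qquad E=I-A^\top A.
\]
Then $Ah=0$, so $Eh=h$. The RIP gives $|x^\top Ex|\leq\delta\|x\|_2^2$ whenever $x$ has at most $2r$ nonzero entries. As $E$ is symmetric, its principal submatrices of order at most $2r$ have spectral norm at most $\delta$.

Put $\tau=c\|h_0\|_1/r$ and suppose, for a contradiction, that $\|h-h_0\|_1\leq r\tau$. Since $h$ is nonincreasing, we also have $\|h-h_0\|_\infty\leq\|h_0\|_1/r\leq\tau$. Apply Lemma~\ref{lem:select} to $g=Eh_0$ and $w=h-h_0$ on the positions after $r$. With $J$ the resulting set (empty if there are no such positions), let $z_j=\tau\sign(g_j)$ for $j\in J$ and $z_j=0$ otherwise. Then
\[
h_0^\top E(h-h_0)\leq h_0^\top Ez,\qquad z\perp h_0,\qquad \|z\|_2\leq\sqrt r\,\tau\leq c\|h_0\|_2,
\]
where the last step is the Cauchy--Schwarz inequality. Both $h_0$ and $h_0+z$ are supported in $\{1,\dots,r\}\cup J$, which has at most $2r$ elements. Therefore
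\begin{equation}\label{eq:key}
\|h_0\|_2^2=h_0^\top Eh\leq h_0^\top E(h_0+z)\leq\delta\|h_0\|_2\|h_0+z\|_2\leq\delta\sqrt{1+c^2}\,\|h_0\|_2^2,
\end{equation}
which contradicts~(\ref{eq:cond}).
\end{IEEEproof}

\begin{cor}\label{cor:main}
(Theorems 8 and 9 of~\cite{shi}). Under~(\ref{eq:source}), $\cX^0$ is the unique solution of~(\ref{eq:aug}). If $\delta^{(n)}<0.4931$ for all $n$, then $\cX^0$ is the unique solution of~(\ref{eq:plain}).
\end{cor}

\begin{IEEEproof}
In both cases $\delta^{(n)}<1/2$ and $c_n\leq1.1$, so $\delta^{(n)}\sqrt{1+c_n^2}<\sqrt{2.21}/2<1$.
\end{IEEEproof}

\begin{myRem}
Let $M=\max_n\|X^0_{(n)}\|_2$. Condition~(\ref{eq:cond}) allows $\delta^{(n)}<1/\sqrt2$ for model~(\ref{eq:plain}). It allows $\delta^{(n)}<1/\sqrt{2.21}=0.6726\ldots$ when $\alpha\geq10M$, and $\delta^{(n)}<1/\sqrt5=0.4472\ldots$ when $\alpha\geq M$.

It also covers the whole trade-off between $\delta$ and $\alpha$ obtained in the proof of~\cite[Theorem 9]{shi}. For $\delta=\delta^{(n)}<1$, that proof requires $c_n\theta\leq1$, while~(\ref{eq:cond}) reads $c_n\rho<1$, where
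\[
\theta^2=\frac{4(1+5\delta-4\delta^2)}{(1-\delta)(32-25\delta)},\qquad
\rho^2=\frac{\delta^2}{1-\delta^2},\qquad
\theta^2-\rho^2=\frac{4(1-\delta)(1+7\delta)+9\delta^3}{(1-\delta^2)(32-25\delta)}>0.
\]
\end{myRem}

\begin{myRem}
The right side of~(\ref{eq:cond}) cannot be replaced by a larger constant. To see this we adapt the examples known for $\ell_1$ minimization~\cite{dg,cz14}. Fix $N\geq2$ and $\alpha\in(0,\infty]$, and put
\[
c=1+1/\alpha,\qquad s=\sqrt{1+c^2},\qquad \epsilon=c/(1+s),\qquad k=\lceil(1+s)r\rceil-1.
\]
Let $\cH$ be the diagonal tensor with $r$ entries $1$ followed by $k$ entries $\epsilon$. Let $\cX^0$ be diagonal with $r$ entries $-1$ followed by $k$ zeros, so that $c_n=c$ and we may take $r_n=r$. Since $k\epsilon<cr$,
\[
f_\alpha(\cX^0+\eta\cH)-f_\alpha(\cX^0)=\eta(k\epsilon-cr)+O(\eta^2)<0
\]
for small $\eta>0$. Recovery thus fails whenever $\fF(\cH)=0$.

Now set $\phi=r(1+\epsilon^2)/(r+k\epsilon^2)$ and $\delta=\phi/(2-\phi)$. Let $\fF$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $\cH^\perp$. By the Eckart--Young theorem, $\ip{Y}{H}^2\leq\|Y\|_F^2\sum_{j\leq2r}\sigma_j(H)^2$ whenever $\rank(Y)\leq2r$. So the projection removes at most a fraction $\phi$ of $\|\cX\|_F^2$ when $\rank(X_{(n)})\leq2r$. As $(1+\delta)(1-\phi)=1-\delta$, we get $\delta^{(n)}\leq\delta$ for all $n$. Finally, $\phi\to2/(1+s)$ and $\delta\to1/\sqrt{1+c^2}$ as $r\to\infty$.
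\end{myRem}

\subsection{Spherical section property}

For completeness we include the guarantee based on the spherical section property (SSP), which is~\cite[Theorem 10]{shi}. Its deduction from the NSP is the one given there.

\begin{thm}
(SSP condition for exact recovery by~(\ref{eq:aug})). Let $\alpha<\infty$ and $\Delta>0$. Suppose that $\|\cH\|_*\geq\sqrt{m/\Delta}\,\|\cH\|_F$ on $\Null(\fF)$ and that $m\geq(1+c_n)^2r_n\Delta$ for all $n$. Then $\cX^0$ is the unique solution of~(\ref{eq:aug}).
\end{thm}

\begin{IEEEproof}
For $\cH\in\Null(\fF)$ we have $(1+c_n)a_{r_n}(H_{(n)})\leq(1+c_n)\sqrt{r_n}\,\|\cH\|_F\leq\|\cH\|_*$. Hence $D(\cH)=\|\cH\|_*-\frac1N\sum_n(1+c_n)a_{r_n}(H_{(n)})\geq0$, and Theorem~\ref{thm:nsp} applies.
\end{IEEEproof}

\section{Conclusion}

The guarantees of~\cite{shi} for the trace norm model and its augmented version follow from a sorting inequality, a sequence of reflections and one spectral norm bound per mode. The resulting condition~(\ref{eq:cond}) contains those of~\cite{shi}, and its constant is the best one valid for all ranks. As in~\cite{shi}, we have treated exact measurements, and the hypothesis amounts to a matrix RIP for each unfolding. The argument does not address the weaker assumption that only $\delta_{(2r_1,\dots,2r_N)}$ is small, because the tensors on which it tests $\fF$ are guaranteed to have low rank in just one mode.

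\end{document}
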